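\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{\circ}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\Cm}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}\newcommand{\Em}{\mathbf{E}}\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}\newcommand{\K}{\mathbf{K}}\newcommand{\Lm}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}\newcommand{\N}{\mathbf{N}}\newcommand{\Om}{\mathbf{O}}
\newcommand{\Pm}{\mathbf{P}}\newcommand{\R}{\mathbf{R}}\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
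\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}\newcommand{\h}{\mathbf{h}}\newcommand{\s}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}\newcommand{\w}{\mathbf{w}}\newcommand{\ev}{\mathbf{e}}
\newcommand{\ze}{\bm{\zeta}}\newcommand{\xiv}{\bm{\xi}}\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\Omg}{\bm{\Omega}}\newcommand{\La}{\bm{\Lambda}}\newcommand{\De}{\bm{\Delta}}

\title{Precise Second-Order Analysis of the LASSO\\ under a Persistent Matrix Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse signal is measured as $\y=\Hm\x_0+\z$ and decoded by the LASSO with an inexact matrix $\A$. Existing precise analyses give the trace of the error covariance. We ask for the covariance matrix itself when the pair $(\Hm,\A)$ stays fixed and the signal and noise are redrawn. When the dimensions grow proportionally, we prove that all these second moments are those of an explicit ridge estimator, centered at a multiple of the signal plus white noise. The result covers the additive Gaussian uncertainty model and general right-rotationally invariant pairs. It has two consequences. First, it gives the exact matrix-valued trajectory, at linear sparsity, of the scheme that alternates between decoding a block of signals and refitting the matrix. Rounds after the first need an arbitrarily small ridge term. Second, it shows that the usual refit is biased, and that a corrected refit removes the matrix error in one pass, up to a sampling error that we compute exactly.
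\end{abstract}

\section{Introduction}

The LASSO \cite{tib} estimates a sparse vector $\x_0\in\mathbb{R}^n$ from $\y=\Hm\x_0+\z\in\mathbb{R}^m$. A decoder that holds a matrix $\A$ in place of $\Hm$ computes
\begin{equation}\label{lasso}
\hat\x\in\arg\min_{\x}\ \tfrac12\|\y-\A\x\|^2+\lambda\|\x\|_1+\tfrac{\mu}{2}\|\x\|^2
\end{equation}
with $\lambda>0$ and $\mu=0$. We allow any $\mu\ge0$. For $\A=\Hm$, the limiting error is known for Gaussian matrices \cite{bm,tah,cmw} and for rotationally invariant ones \cite{vamp,gak,lisur}. Alrashdi, Ben Atitallah, Al-Naffouri and Alouini \cite{src} treated the model
\begin{equation}\label{model}
\A=\gamma\Hm+\epsilon\Omg,\qquad \gamma=\sqrt{1-\epsilon^2}>0,
\end{equation}
where $\Hm$ and $\Omg$ are independent with iid $\mathcal N(0,1/n)$ entries. They found the limiting mean squared error (MSE) and support recovery rates. In their formulas, the matrix error scales the signal by $\gamma$ and otherwise acts like extra white noise.

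Model (\ref{model}) comes from imperfect channel state information. There, the same error persists over a whole block of transmissions, whereas the noise is redrawn each time. This raises a question that the scalar formulas leave open: \emph{what imprint does the particular pair $(\Hm,\A)$ leave on the LASSO outputs of a block, and can $\Hm$ be read back from it?}

We answer by computing the second-moment matrices of the LASSO conditionally on $(\Hm,\A)$. Their form is suggested by the linear stage of expectation consistent inference and of orthogonal or vector approximate message passing (AMP) \cite{ow,oamp,vamp,tak}. However, state evolution tests a covariance only against special matrices, such as functions of $\A^\top\A$. It does not determine its eigenvalues or its inverse. Even the squared Frobenius norm of the covariance is $\E(\hat\x^\top\hat\x')^2$, for two independent signals. This quantity has order $n$, while state evolution and overlap formulas such as those of \cite{bag} resolve squared inner products only up to $o(n^2)$. Resolvent formulas for a covariance at fixed disorder have been proved for the high-temperature Sherrington--Kirkpatrick model without external field \cite{bsxy}. We know of no such result for the LASSO, even when $\A=\Hm$.

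Second moments are exactly what a least-squares refit of the matrix uses. Alternating between decoding and refitting is called decision-directed estimation in communications, and the method of optimal directions in dictionary learning \cite{mod}. The rigorous analyses of such schemes in \cite{aajn,agmm,rs}, and of the underlying cost in \cite{gjb}, give bounds that, for random overcomplete matrices, require sparsity $o(m)$. For model (\ref{model}) at linear sparsity, \cite{kmz} gives non-rigorous predictions for Bayesian calibration. We obtain the exact iterates at linear sparsity, at any noise level and without sample splitting.

The proof expresses a covariance through Jacobians. These are products of rotationally invariant matrices and data-dependent diagonal matrices, and the two families are asymptotically free whatever the dependence between them.

\section{Problem Setup}

\subsection{Performance Metrics}

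\textbf{Conditional second moments.} Let $\Ec$ denote expectation given $(\Hm,\A)$. We study $\Ec[\hat\x\hat\x^\top]$, $\Ec[\y\hat\x^\top]$ and $\Ec[(\hat\x-\x_0)(\hat\x-\x_0)^\top]$, up to an error $o(n)$ in nuclear norm. This accuracy determines their limiting singular value distributions. It also determines $\frac1n\Ec\|\B(\hat\x-\x_0)\|^2$ uniformly over all $\B$ with $\|\B\|\le1$, including those chosen after seeing $(\Hm,\A)$.

\noindent\textbf{Matrix accuracy.} We use the angle $\angle(\A,\Hm)$ for the Frobenius inner product. In model (\ref{model}), $\sin^2\angle(\A,\Hm)\to\epsilon^2$.

\subsection{Working Assumptions}

We let $m/n\to\delta\in(0,\infty)$. The entries of $\x_0$ are iid copies of a symmetric sub-Gaussian variable $X$ with $\PP[X\ne0]=\E X^2=\kappa\in(0,1)$. The noise is $\z\sim\mathcal N(0,\sigma^2\I)$ with $\sigma>0$. The signal, the noise and the pair $(\Hm,\A)$ are independent. The pair is \emph{admissible}, which means:
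\begin{enumerate}
\item $(\Hm\Om,\A\Om)$ has the law of $(\Hm,\A)$ for every orthogonal matrix $\Om$;
\item $\|\Hm\|$ and $\|\A\|$ are bounded by a constant with probability tending to one;
\item for every product $\B$ of the matrices $\Hm^\top\Hm$, $\Hm^\top\A$, $\A^\top\Hm$, $\A^\top\A$, the normalized trace $\frac1n\tr\B$ converges in probability to a constant $\av{\B}$, and $\av{\A^\top\A}>0$.
\end{enumerate}
Model (\ref{model}) is admissible. We need the wider class because a refitted matrix is no longer of the form (\ref{model}). By polynomial approximation, $\av{\cdot}$ extends to expressions containing inverses of uniformly positive definite matrices.

A \emph{block} consists of $T$ independent copies of $(\x_0,\z)$ measured with the same $\Hm$. Its signals and observations are the columns of $\X_0$ and $\Y$.

\subsection{Notation}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For scalar random variables, $\|\cdot\|_2$ is the $L^2$ norm. The variable $Z$ is standard normal and independent of $X$, and $Q$ is its tail function. Soft thresholding is $\eta(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$. We write ``w.h.p.'' for ``with probability tending to one''. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Any measurable choice of minimizer in (\ref{lasso}) is allowed.

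\section{Main Results}

The results depend on two scalars $\omega,\tau>0$. Given these, put
\[
\M=\A^\top\A+\mu\I,\quad \R=(\M+\omega\I)^{-1},\quad p=\av{\M\R},\quad \alpha=\av{\R\A^\top\Hm}/p,\quad U=\alpha X+\tau Z .
\]
Then $p\in(0,1)$, and we define $\theta>0$ by $\PP[|U|>\theta]=p$. Next, put
\begin{gather*}
f(u)=\frac{\eta(u;\theta)-pu}{1-p},\qquad b=\frac{\E[Xf(U)]}{\kappa},\qquad v=\E\,(f(U)-bX)^2,\\
\W=p\I-\M\R,\qquad \K=\R\A^\top\Hm-p\alpha\I+b\W .
\end{gather*}
Note that $\av{\W}=\av{\K}=0$. The equations for $(\omega,\tau)$ are
\begin{align}
p^2\tau^2&=\kappa\av{\K\K^\top}+\sigma^2\av{\R\A^\top\A\R}+v\av{\W^2},\label{E1}\\
\lambda&=\omega p\theta/(1-p).\label{E2}
\end{align}
The central object is
\begin{equation}\label{tilde}
\tilde\x=\hat\x-\omega^{-1}(\A^\top\y-\M\hat\x),\qquad \ze=\tilde\x-b\x_0 .
\end{equation}
The correction in $\tilde\x$ has the opposite sign to the one in the debiased LASSO.

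\begin{theorem}[Second-order law]\label{T1}
Fix $\lambda>0$ and $\mu\ge0$. Equations (\ref{E1})--(\ref{E2}) have a unique solution, and the following hold in probability.
\begin{enumerate}
\item[(a)] The empirical law of $(x_{0,i},\hat x_i)_{i\le n}$ converges, with its second moments, to the law of $(X,\eta(U;\theta))$. The fraction of nonzero entries of $\hat\x$ converges to $p$.
\item[(b)] Given $(\Hm,\A)$, the vector $\ze$ is asymptotically white and uncorrelated with the signal and the noise. Precisely, let $\w$ stack $\x_0,\z,\ze$ and let $\La=\diag(\kappa\I_n,\sigma^2\I_m,v\I_n)$. Then
\[
\tfrac1n\big\|\Ec[\w\w^\top]-\La\big\|_*\to0,\qquad
\tfrac1n\big\|\Ec[\x_0\ze^\top]\big\|_F^2+\tfrac1n\big\|\Ec[\z\ze^\top]\big\|_F^2\to0 .
\]
If $T/n\to\infty$, the first limit also holds with $\Ec$ replaced by the average over a block.
\end{enumerate}
\end{theorem}

By (\ref{tilde}), $\hat\x=\R(\A^\top\y+\omega\tilde\x)$. For $\mu=0$, this is the ridge estimator with penalty $\frac\omega2\|\x-b\x_0-\ze\|^2$. Part (b) says that, for second moments, $\ze$ can be treated as independent white noise. Multiplication by bounded matrices gives the following.

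\begin{corollary}\label{C1}
Let $\Lm=\R(\A^\top\Hm+\omega b\I)$ and $\Cm_0=\sigma^2\R\A^\top\A\R+v\omega^2\R^2$. Up to $o_P(n)$ in nuclear norm,
\begin{gather*}
\Ec[\hat\x\hat\x^\top]\simeq\Cm_{xx}:=\kappa\Lm\Lm^\top+\Cm_0,\qquad
\Ec[\y\hat\x^\top]\simeq\Cm_{yx}:=\kappa\Hm\Lm^\top+\sigma^2\A\R,\\
\Ec[(\hat\x-\x_0)(\hat\x-\x_0)^\top]\simeq\kappa(\Lm-\I)(\Lm-\I)^\top+\Cm_0 .
\end{gather*}
The same holds for block averages if $T/n\to\infty$.
\end{corollary}

\noindent\textbf{Remark} (The Gaussian model). Take (\ref{model}) with $\mu=0$. Then $\Hm=\gamma\A+\epsilon\Omg'$, where $\Omg'=\epsilon\Hm-\gamma\Omg$ is independent of $\A$. Hence $\alpha=\gamma$ and $\K=(b-\gamma)\W+\epsilon\R\A^\top\Omg'$. The Marchenko--Pastur equation $1/\av{\R}=\omega+\delta/(1+\av{\R})$ and its derivative give
\[
\omega=\frac{(1-p)(\delta-p)}{p},\qquad \av{\R\A^\top\A\R}=\frac{\av{\W^2}}{(1-p)^2}=\frac{p^2}{\delta-p^2}.
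\]
Equations (\ref{E1})--(\ref{E2}) reduce to
\begin{equation}\label{gauss}
\delta\tau^2=\sigma^2+\epsilon^2\kappa+\E(\eta(U;\theta)-\gamma X)^2,\qquad \lambda=\theta(\delta-p).
\end{equation}
These are the stationarity conditions of the scalar problem in \cite{src}, with $\tau_*=\tau$ and $\beta_*=2\tau(\delta-p)$. So the two scalars that give the MSE there also determine the entire covariance.

\medskip
We now let the decoder refit its matrix. Fix $\rho>0$ and $r\in(0,\infty]$, and let $\Pi$ project each column of a matrix onto the ball of radius $r$. Start from $\A^{(0)}=\A$. In round $k$, solve (\ref{lasso}) with the matrix $\A^{(k)}$ for every column of $\Y$, collect the solutions in $\hat\X^{(k)}$, and set
\begin{equation}\label{am}
\A^{(k+1)}=\Pi\Big(\arg\min_{\B}\ \tfrac1T\|\Y-\B\hat\X^{(k)}\|_F^2+\rho\|\B-\A^{(k)}\|_F^2\Big).
\end{equation}
Every round uses the same block. We compare (\ref{am}) with a recursion that involves no data. Put $\bar\A^{(0)}=\A$. Given $\bar\A^{(k)}$, form $\Cm_{xx}$ and $\Cm_{yx}$ for the pair $(\Hm,\bar\A^{(k)})$, and set
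\begin{equation}\label{ideal}
\bar\B=(\Cm_{yx}+\rho\bar\A^{(k)})(\Cm_{xx}+\rho\I)^{-1},\qquad
\bar\A^{(k+1)}=\min\big\{1,\ r\av{\bar\B^\top\bar\B}^{-1/2}\big\}\,\bar\B .
\end{equation}

\begin{theorem}[Trajectory of alternating minimization]\label{T2}
Let $T/n\to\infty$ and $\mu>0$. For each fixed $k$, the pair $(\Hm,\bar\A^{(k)})$ is admissible. If $U_k,\theta_k$ are its scalar quantities, then
\[
\tfrac1n\|\A^{(k)}-\bar\A^{(k)}\|_F^2\toP0,\qquad
\tfrac1{nT}\|\hat\X^{(k)}-\X_0\|_F^2\toP\E(\eta(U_k;\theta_k)-X)^2 .
\]
For $\mu=0$, the first limit holds for $k=1$.
\end{theorem}

\noindent\textbf{Remark} (The refit is biased). Let $\A=\Hm$ be Gaussian and $\mu=0$. The first round gives $\bar\B=\Hm\,\chi(\Hm^\top\Hm)$, where
\[
\chi(s)=\frac{(\kappa(s+\omega b)+\sigma^2)(s+\omega)+\rho(s+\omega)^2}{\kappa(s+\omega b)^2+\sigma^2s+v\omega^2+\rho(s+\omega)^2}.
\]
Since $\chi(\infty)=1$, a constant $\chi$ would force $\Cm_{yx}=\Hm\Cm_{xx}$. But optimality in (\ref{lasso}) gives $\av{\Hm^\top(\Cm_{yx}-\Hm\Cm_{xx})}=\lambda\E|\eta(U;\theta)|>0$. So $\chi$ is a nonconstant rational function, and $\angle(\A^{(1)},\Hm)$ has a positive limit. The refit spoils an exact matrix, however long the block is.

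\medskip
Correlating $\y$ with $\tilde\x$ in place of $\hat\x$ avoids this bias.

\begin{theorem}[One-pass correction]\label{T3}
Let $\mu\ge0$, $b\ne0$ and $T/n\to\ell\in(0,\infty]$. Put $\hat\Hm=(\kappa bT)^{-1}\sum_{t\le T}\y_t\tilde\x_t^\top$. Then $\|\hat\Hm-\Hm\|_F^2/\|\Hm\|_F^2$ and $\tan^2\angle(\hat\Hm,\Hm)$ both converge in probability to
\begin{equation}\label{onepass}
\frac1\ell\Big(1+\frac{\delta\sigma^2}{\kappa\av{\Hm^\top\Hm}}\Big)\Big(1+\frac{v}{\kappa b^2}\Big).
\end{equation}
This remains true if $\omega$ in (\ref{tilde}) is replaced by a consistent estimate.
\end{theorem}

By Theorem \ref{T1}(a), such an estimate is obtained by matching $\frac1n\tr(\M\R)$ to the observed fraction of nonzero entries of $\hat\x$. Thus, up to a scalar factor, $\hat\Hm$ can be computed without knowing $\epsilon$, $\sigma$ or the signal law. Subtracting the mean slope from a nonlinearity, as $f$ does, is the device behind FastICA \cite{hyv} and orthogonal AMP \cite{oamp}.

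\section{Numerical Results}

We evaluate the formulas for model (\ref{model}) with $\mu=0$ and standard normal nonzero entries. No simulations are reported. As the detection threshold decreases to zero, the on-support and off-support recovery rates of \cite{src} become $\Phi_{\rm on}=2Q(\theta/\sqrt{\gamma^2+\tau^2})$ and $\Phi_{\rm off}=1-2Q(\theta/\tau)$. Gaussian integration by parts gives $\E[X\eta(U;\theta)]=\kappa\gamma\Phi_{\rm on}$, and therefore
\[
b=\frac{\gamma(1-\kappa)(\Phi_{\rm on}+\Phi_{\rm off}-1)}{1-p}>0 .
\]
So Theorem \ref{T3} applies for every $\epsilon^2<1$ and all $\delta,\kappa,\sigma,\lambda$.

Take $\delta=0.8$, $\kappa=0.1$, $\epsilon^2=0.2$, $\sigma^2=0.01$ and $\theta=1.5\tau$. Solving (\ref{gauss}) gives
\begin{center}
\begin{tabular}{ccccccc}
$\lambda$&$\tau^2$&$p$&$\omega$&$b$&$v$&MSE\\\hline
0.216&0.0557&0.190&2.59&0.565&0.0083&0.0213
\end{tabular}
\end{center}
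The error is not white. Its variance per direction is $\kappa(1-b)^2+v\approx0.027$ on the kernel of $\A$, against an average of $0.020$ on the row space. The limit (\ref{onepass}) is about $1.39/\ell$. One pass therefore lowers the squared sine from $0.2$ to $0.065$ for $T=20n$, and to $0.014$ for $T=100n$. Correlating $\y$ with the true signals would give $1.1/\ell$.

\section{Proofs}

We set $(\Hm,\A)$ to zero on the rotation-invariant event where the norm bound fails. We write $(\Hm,\A)=(\check\Hm\Om,\check\A\Om)$, with $\Om$ Haar orthogonal and independent of $(\check\Hm,\check\A)$. A check accent on any other matrix means that it is built from $(\check\Hm,\check\A)$. For example, $\W=\Om^\top\check\W\Om$.

\subsection{Freeness of adaptive diagonal matrices}\label{sfree}

Normalized traces concentrate at speed $n^2$, while a diagonal matrix has only $n$ parameters. The same comparison is used to control Hessians of spin glasses uniformly in \cite{subag,jss}.

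\begin{lemma}\label{Lfree}
Fix $k$. Let $\B_1,\dots,\B_k$ be traceless matrices of norm at most one, independent of $\Om$. Then
\[
\sup\ \Big|\tfrac1n\tr\big(\D_1\Om^\top\B_1\Om\cdots\D_k\Om^\top\B_k\Om\big)\Big|\toP0,
\]
where the supremum is over all traceless diagonal $\D_1,\dots,\D_k$ of norm at most one.
\end{lemma}

\begin{proof}
Condition on the $\B_l$. Two bounded deterministic families with limiting joint moments become asymptotically free in expectation when one is conjugated by $\Om$ \cite{voi,cs}. By passing to subsequences, the mean of the normalized trace tends to zero uniformly over deterministic $\B_l,\D_l$.

The trace does not change when a column of $\Om$ changes sign, so we may take $\Om$ Haar on $SO(n)$. The normalized trace is $2k/\sqrt n$-Lipschitz in $\Om$ for the Frobenius norm. By concentration on $SO(n)$ \cite{meckes}, it deviates from its mean by $\nu$ with probability at most $2\exp(-cn^2\nu^2/k^2)$. The tuples $(\D_l)$ have an operator-norm $\nu$-net of size $(3/\nu)^{kn}$, and moving to the net costs at most $k\nu$. A union bound completes the proof.
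\end{proof}

Let $\mathcal M$ be the unital algebra generated by $\R$ and the four Gram matrices. Let $\mathcal D$ be generated by finitely many uniformly bounded diagonal matrices whose entries have a deterministic limiting joint empirical law. They may depend on $\Om$ in any way. By Lemma \ref{Lfree} and cyclicity of the trace, all mixed normalized traces converge in probability, and $\mathcal M$ and $\mathcal D$ are free in the limit. We still write $\av{\cdot}$ for this limit.

An element is \emph{centered} if its limiting trace is zero. A \emph{reduced word} is a nonempty product of centered letters taken alternately from $\mathcal M$ and $\mathcal D$. We use three standard facts \cite{ns}.
\begin{enumerate}
\item[(F1)] Every reduced word is centered.
\item[(F2)] Every element is a scalar plus a linear combination of reduced words.
\item[(F3)] For reduced words, $\av{(a_1\cdots a_k)(a'_1\cdots a'_l)^\top}$ equals $\prod_i\av{a_ia_i'^\top}$ if $k=l$ and the words start in the same algebra. Otherwise it is zero.
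\end{enumerate}

\subsection{Solving the scalar equations}

Here we prove existence. Uniqueness is proved in Section \ref{slasso}. The definition of $\theta$ and the bound $0\preceq\M\R\preceq(1-c)\I$, valid for fixed $\omega$, give
\begin{equation}\label{basic}
\E f'(U)=0,\qquad \E f'(U)^2=\frac p{1-p},\qquad \av{\W^2}=\av{(\M\R)^2}-p^2<p(1-p).
\end{equation}
Also, $p$ is strictly decreasing in $\omega$.

\emph{Large $\omega$.} As $\omega\to\infty$, we have $\omega p\to\av{\M}>0$ and $\av{\R\A^\top\A\R}\ge c/\omega^2$. So (\ref{E1}) forces $\tau\ge c$, and then $\theta\ge\tau Q^{-1}(p/2)\to\infty$. Fix $\omega_+$ so large that the right side of (\ref{E2}) exceeds $\lambda$ at every solution $(\omega_+,\tau)$ of (\ref{E1}). From now on $\omega\le\omega_+$, so $p$ is bounded below.

\emph{Two bounds.} First,
\begin{equation}\label{thetab}
\theta\le C(1-p)(\tau+|\alpha|).
\end{equation}
If $1-p\le(1-\kappa)/2$, this follows from $1-p\ge(1-\kappa)\PP[|\tau Z|\le\theta]$. Otherwise it follows from Chebyshev's inequality. Second, there is $c_0>0$ such that
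\begin{equation}\label{fb}
\sqrt{(1-p)/p}\ \|f(U)\|_2\le(1-c_0)\tau\qquad\text{whenever }|\alpha|\le c_0\tau .
\end{equation}
For $p$ near one, use $|f(u)|\le|u|+\theta/(1-p)$ and (\ref{thetab}). For $p$ in a compact subset of $(0,1)$, scale to $\tau=1$. At $\alpha=0$, the Gaussian Poincar\'e inequality is strict for the odd nonlinear function $f$, so $\E f(Z)^2<p/(1-p)$. Continuity and compactness give (\ref{fb}).

\emph{Conclusion.} Since $\|\R\A^\top\|\le\frac12\omega^{-1/2}$, we have $|\alpha|\le C\omega^{-1/2}$. By the triangle inequality and (\ref{basic}), the square root of the right side of (\ref{E1}) is at most $C\omega^{-1/2}+\sqrt{p(1-p)}\|f(U)\|_2$. By (\ref{fb}), this is less than $p\tau$ once $\tau\ge C\omega^{-1/2}$. So at every solution of (\ref{E1}) we have $\tau\le C\omega^{-1/2}$, and by (\ref{thetab}) the right side of (\ref{E2}) is at most $C\omega^{1/2}$. Fix $\omega_-<\omega_+$ for which this is less than $\lambda$.

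Uniformly for $\omega\in[\omega_-,\omega_+]$, the right side of (\ref{E1}) is the larger one for small $\tau$, because $\sigma>0$, and the smaller one for large $\tau$. A continuous function with opposite signs on the top and bottom of a rectangle has a connected set of zeros joining the other two sides \cite{browder}. On this set, (\ref{E2}) has a solution by the intermediate value theorem. Fix any solution of (\ref{E1})--(\ref{E2}).

\subsection{An auxiliary recursion}

Let $G\sim\mathcal N(0,\tau^2)$ and $\Xi\sim\mathcal N(0,1)$ be independent. Call odd functions $\psi(\Xi)$ and $F(G,\Xi)$ a \emph{matched pair} if $F$ is uniformly Lipschitz in its first argument and
\[
\E\psi^2=\kappa,\qquad \E F^2=v,\qquad \E[F\psi]=\E[FG]=0 .
\]
A \emph{run} takes a standard Gaussian input $\xiv=(\xiv_1,\xiv_2,\xiv_3)\in\mathbb{R}^n\times\mathbb{R}^m\times\mathbb{R}^n$, independent of the matrices. It sets $\x=\psi(\xiv_1)$, $\z=\sigma\xiv_2$, $\ze^0=\sqrt v\,\xiv_3$ and
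\begin{equation}\label{run}
\g^{j}=p^{-1}\big(\K\x+\R\A^\top\z+\W\ze^{j-1}\big),\qquad \ze^j=F(\g^j,\xiv_1),\qquad j\ge1 .
\end{equation}
Functions act entrywise. The next lemma is the state evolution of \cite{vamp,tak}, adapted to two matrices and several runs. Its proof uses Bolthausen's conditioning method \cite{bolt}.

\begin{lemma}\label{Lse}
Consider finitely many steps of finitely many runs with the same $(\Hm,\A)$ and jointly Gaussian inputs. Suppose any two inputs have cross-covariance $q\I$ for some fixed $q$. Up to errors $o_P(\sqrt n)$, the vectors $\g^j$ of all the runs can be coupled with the columns of a matrix that has iid centered Gaussian rows and is independent of the inputs.

Write $G_j$ for the row entry that corresponds to $\g^j$. Put $F_j=F(G_j,\Xi)$, and let $F_0$ be the entry of $\ze^0$. If primes mark a second run, possibly the same one, then
\begin{equation}\label{se}
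\begin{split}
p^2\E[G_{j+1}G'_{l+1}]={}&\E[\psi\psi']\av{\K\K^\top}+\E[\psi F'_l+F_j\psi']\av{\K\W}\\
&+q\sigma^2\av{\R\A^\top\A\R}+\E[F_jF'_l]\av{\W^2}.
\end{split}
\end{equation}
In particular, every $G_j$ has variance $\tau^2$, and groups of runs with independent inputs have independent limits.
\end{lemma}

\begin{proof}
We have $\g^j=\Om^\top\h^j$, where $p\h^j=\check\K\Om\x+\check\R\check\A^\top\z+\check\W\Om\ze^{j-1}$. Reveal $\Om$ one product at a time. The \emph{forward} queries are the vectors $\x,\ze^j$, which are multiplied by $\Om$. The \emph{backward} queries are the $\h^j$, which are multiplied by $\Om^\top$. Given the inputs, $(\check\Hm,\check\A)$ and the past answers, $\Om$ is known on the span $\mathcal V$ of the past forward queries and backward answers. It is a uniformly random isometry from $\mathcal V^\perp$ to $(\Om\mathcal V)^\perp$.

We prove the following by induction, up to errors $o_P(\sqrt n)$. The forward answers and the backward answers form two Gaussian families with iid rows. They are independent of each other, of the inputs and of $(\check\Hm,\check\A)$. The covariance of each family is the limiting normalized Gram matrix of its queries.

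Assume this up to some stage. By the law of large numbers, the forward queries available at that stage have a limiting Gram matrix. They are asymptotically orthogonal to all backward answers. For $\x$ and $\ze^0$ this holds by independence. For $\ze^j$ it follows from $\E F=\E[FG]=0$, after regressing the other Gaussian variable on $G_j$.

By concentration of Gaussian quadratic forms, the available backward queries have the limiting Gram matrix given by (\ref{se}). They are asymptotically orthogonal to all forward answers, because $\av{\K}=\av{\W}=0$. Their squared norms, divided by $n$, tend to $\tau^2$ by (\ref{E1}).

Hence the projection of a new query onto the revealed subspace is, up to $o_P(\sqrt n)$, a deterministic combination of earlier queries of the same kind. The remainder is mapped to a uniformly random direction in a subspace of bounded codimension. Its image is thus a deterministic multiple of a fresh Gaussian vector, up to $o_P(\sqrt n)$.

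If the remainder is itself $o_P(\sqrt n)$, we replace the query by that combination and reveal nothing. All maps are Lipschitz, so this changes later vectors by $o_P(\sqrt n)$. It also keeps the limiting Gram matrices of the retained queries nonsingular, which justifies the projections above. This closes the induction. The claim about independent inputs follows inductively from (\ref{se}) and $\E\psi=\E F=0$.
\end{proof}

\subsection{From the recursion to the LASSO}\label{slasso}

We follow the strategy of \cite{bm}, with an inequality of Kashin type \cite{kashin} in place of strong convexity.

\begin{lemma}\label{Lk}
There are $p_1>p$ and $c_1>0$ such that, w.h.p., for all $\h\in\mathbb{R}^n$ and all sets $J$ with $|J|\le p_1n$,
\begin{equation}\label{kash}
c_1\|\h\|\le\|\M^{1/2}\h\|+n^{-1/2}\|\h_{J^c}\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
The limiting spectral law of $\M$ gives $(0,\infty)$ a mass larger than $p$. Choose $p<p_1<p_2<1$ and $a>0$ so that w.h.p.\ at least $p_2n$ eigenvalues exceed $a$. Let $\mathcal S$ be the image under $\Om^\top$ of the span of the lowest $n-\lceil p_2n\rceil$ eigenvectors of $\check\M$. It is a uniformly random subspace.

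A uniform unit vector $\h$ satisfies $\PP[\|\h_{J^c}\|_1\le2\nu\sqrt n]\le(C\nu)^{(1-p_1)n}$. To see this, write $\h$ as a normalized Gaussian vector and bound the Gaussian measure of an $\ell_1$ ball by its volume. Take a union bound over at most $2^n$ sets $J$ and a $\nu$-net of the unit sphere of $\mathcal S$, of size $(3/\nu)^{(1-p_2)n}$. For small fixed $\nu$, w.h.p.\ $\|\h_{J^c}\|_1\ge\nu\sqrt n\|\h\|$ for all $\h\in\mathcal S$ and all $J$. Finally, the component of a general $\h$ orthogonal to $\mathcal S$ has norm at most $a^{-1/2}\|\M^{1/2}\h\|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}(a) and of uniqueness.}
Let $\psi$ be the odd nondecreasing function for which $\psi(\Xi)$ has the law of $X$. Let $F(g,\xi)=f(\alpha\psi(\xi)+g)-b\psi(\xi)$. By (\ref{basic}), this is a matched pair, and we may take $\x=\x_0$ in its run.

Put $d_j=\E(G_{j+1}-G_j)^2$. Expand $F$ in Hermite polynomials of its first argument and use $1-q^l\le l(1-q)$ for $|q|\le1$. This gives $\E(F_{j+1}-F_j)^2\le d_j\,\E f'(U)^2$. By (\ref{se}) and (\ref{basic}),
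\[
d_{j+1}\le\frac{\av{\W^2}}{p(1-p)}\,d_j,\qquad\text{so }d_j\to0 .
\]

For $j\ge1$, put $\uv^j=\alpha\x_0+\g^j$, $\x^j=\eta(\uv^j;\theta)$ and $\s^j=(\uv^j-\x^j)/\theta\in\partial\|\x^j\|_1$. Since $\W=\omega\R-(1-p)\I$, recursion (\ref{run}) reads
\[
\R\big(\A^\top\y+\omega f(\uv^j)\big)=\x^j+p(\uv^{j+1}-\uv^j).
\]
By (\ref{E2}), $\omega(\x^j-f(\uv^j))=\lambda\s^j$. Therefore
\[
\A^\top\y-\M\x^j=\lambda\s^j+\ev^j,\qquad \ev^j=p(\M+\omega\I)(\uv^{j+1}-\uv^j).
\]
Given $\nu>0$, for every large fixed $j$ we have $\|\ev^j\|\le\nu\sqrt n$ w.h.p.

Choose $c_2>0$ with $\PP[|U|>(1-c_2)\theta]<p_1$. The set $J=\{i:|u_i^j|>(1-c_2)\theta\}$ has at most $p_1n$ elements w.h.p. Let $\h=\hat\x-\x^j$. Comparing the costs of $\hat\x$ and $\x^j$ gives
\[
\tfrac12\h^\top\M\h+\lambda c_2\|\h_{J^c}\|_1
\le\tfrac12\h^\top\M\h+\lambda\big(\|\hat\x\|_1-\hat\x^\top\s^j\big)\le\h^\top\ev^j .
\]
With $t=\|\h\|/\sqrt n$, inequality (\ref{kash}) yields $c_1t\le\sqrt{2\nu t}+\nu t/(\lambda c_2)$. Hence $t\le C\nu$ for small $\nu$, with $C$ independent of $j$.

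Let $\hat\s=(\A^\top\y-\M\hat\x)/\lambda\in\partial\|\hat\x\|_1$ and $\hat\uv=\hat\x+\theta\hat\s$. Then $\hat\x=\eta(\hat\uv;\theta)$ and $\tilde\x=f(\hat\uv)$. Since $\lambda(\hat\s-\s^j)=\ev^j-\M\h$, we obtain
\begin{equation}\label{close}
\|\hat\uv-\uv^j\|+\|\ze-\ze^j\|\le C\nu\sqrt n\qquad\text{w.h.p.}
\end{equation}
By Lemma \ref{Lse}, the empirical law of $(\x_0,\hat\uv)$ converges to that of $(X,U)$, with second moments. As $U$ has no atoms, part (a) follows.

This argument applies to every solution of (\ref{E1})--(\ref{E2}). The limiting support size determines $p$, hence $\omega$ and $\alpha$, and then $\theta$ by (\ref{E2}). The limit $\E\eta(U;\theta)^2$ of $\|\hat\x\|^2/n$ is strictly increasing in $\tau$, so it determines $\tau$. The solution is therefore unique.\hfill$\square$

\medskip
\noindent\textbf{Smoothing.}
Let $\mathcal E$ be the event of Lemma \ref{Lk}, which depends only on $\A$. Compare the cost of $\hat\x$ with that of zero and apply (\ref{kash}) with $J=\emptyset$. On $\mathcal E$ this gives
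\begin{equation}\label{ui}
\|\hat\x\|\le C\big(\|\y\|+\|\y\|^2/\sqrt n\big).
\end{equation}
So all moments of $\mathbf 1_{\mathcal E}\|\w\|^2/n$ are bounded in $n$. For any run, $\|\ze^j\|^2/n$ is uniformly integrable, because $\|\ze^j\|\le C(\|\x\|+\|\xiv\|+\|F(0,\xiv_1)\|)$.

Call a matched pair \emph{smooth} if both functions have bounded first and second derivatives. The pair used above is an $L^2$ limit of smooth matched pairs. Indeed, approximate both functions by odd smooth compactly supported ones, orthogonalize the second against $G$ and the first, and rescale.

For fixed $j$, the corresponding runs on the same input are close. This follows by induction on $j$, using the Lipschitz constant of the original $F$ and applying Lemma \ref{Lse} to the smooth run. Together with (\ref{close}), this shows that for every $\nu>0$ there are a smooth run and $j\ge1$ with
\begin{equation}\label{approx}
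\limsup_n\ \tfrac1n\E\Big[\mathbf 1_{\mathcal E}\big(\|\x_0-\x\|^2+\|\ze-\ze^j\|^2\big)\Big]\le\nu^2 .
\end{equation}

\subsection{Second moments of the recursion}

\begin{lemma}\label{Lw}
For a smooth run and fixed $j\ge1$, let $\w^j$ stack $\x,\z,\ze^j$. Then
\[
\tfrac1n\E\big\|\Ec[\w^j\w^{j\top}]-\La\big\|_F^2\to0 .
\]
\end{lemma}

\begin{proof}
Only the blocks involving $\ze^j$ need an argument. The vector $\w^j$ is an odd Lipschitz function of $\xiv$, so its conditional mean is zero. The Gaussian covariance identity \cite{bgh} states that
\begin{equation}\label{cov}
\Ec[\w^j\w^{j\top}]=\int_0^1\Ec\big[\nabla\w^j(\xiv)\,\nabla\w^j(\xiv^q)^\top\big]\,dq ,
\end{equation}
where $\xiv,\xiv^q$ are jointly standard Gaussian with cross-covariance $q\I$.

\emph{Step 1: the Jacobians.} Define the diagonal matrices
\[
\D_l=p^{-1}\diag\partial_gF(\g^l,\xiv_1),\qquad \Em_l=\diag\partial_\xi F(\g^l,\xiv_1),\qquad \bm\Psi=\diag\partial_\xi\psi(\xiv_1),
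\]
and put $\Em_0=0$. Each $\D_l$ is centered, by Lemma \ref{Lse} and $\tau^2\E\,\partial_gF=\E[FG]=0$. For $1\le l\le j$, call $\Ga_l=\D_j\W\D_{j-1}\cdots\W\D_l$ a \emph{chain}. It is a reduced word with diagonal letters at both ends. Differentiating (\ref{run}) gives
\[
\nabla_{\xiv_1}\ze^j=\Em_j+\sum_{l=1}^j\Ga_l(\K\bm\Psi+\W\Em_{l-1}),\quad
\nabla_{\xiv_2}\ze^j=\sigma\sum_{l=1}^j\Ga_l\R\A^\top,\quad
\nabla_{\xiv_3}\ze^j=\sqrt v\,\Ga_1\W .
\]
Fix $q$. The $(\ze,\ze)$ and $(\ze,\x)$ blocks of the product in (\ref{cov}) are finite linear combinations of words of two types:
\begin{enumerate}
\item[(I)] $\Pm\Em\tilde\Pm^\top$, where $\Em$ is diagonal and each of $\Pm,\tilde\Pm$ is either $\I$ or a chain followed by $\K$ or $\W$;
\item[(II)] $\Ga(\R\A^\top\A\R)\tilde\Ga^\top$, where $\Ga$ and $\tilde\Ga$ are chains.
\end{enumerate}
Tildes refer to the run on $\xiv^q$. The remaining block is $\Ec[\ze^j\z^\top]=\sigma^2\sum_l\Ec[\Ga_l]\R\A^\top$.

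Let $\V$ be a word of type (I) or (II), or a chain. Let $\V'$ be the same word built from an independent copy of $(\xiv,\xiv^q)$, with the same $(\Hm,\A)$. The entries of all diagonal letters are bounded Lipschitz functions of the variables in Lemma \ref{Lse}. So Section \ref{sfree} applies to the four runs together.

\emph{Step 2: $\V$ is orthogonal to every centered $\N\in\mathcal M$.} For a chain, $\N\V$ is reduced and (F1) applies. For type (I), $\av{\N\V}=\av{\Em\,\tilde\Pm^\top\N\Pm}$. The word $\tilde\Pm^\top\N\Pm$ is reduced and has letters from $\mathcal M$ at both ends. Splitting $\Em$ into a scalar and a centered part, we get zero by (F1). For type (II), $\av{\N\V}=\av{(\R\A^\top\A\R)\,\tilde\Ga^\top\N\Ga}$. The word $\tilde\Ga^\top\N\Ga$ is reduced and has diagonal letters at both ends. Splitting $\R\A^\top\A\R$ in the same way gives zero.

\emph{Step 3: averaging $\V$.} Expand $\V-\av{\V}\I$ by (F2). By Step 2 and (F3), the part made of one-letter words from $\mathcal M$ has limiting normalized Frobenius norm zero. Every other word contains a centered diagonal letter from the first two runs. The same holds for $\V'$, with letters from the other two runs.

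By Lemma \ref{Lse}, the two groups of runs have independent limits. So a centered diagonal letter from one group is orthogonal to every diagonal letter from the other. Now (F3) gives
\[
\tfrac1n\tr\big[(\V-\av{\V}\I)(\V'-\av{\V}\I)^\top\big]\toP0 .
\]
The left side is bounded. Since $\V$ and $\V'$ are iid given $(\Hm,\A)$, its mean is $\frac1n\E\|\Ec\V-\av{\V}\I\|_F^2$, which thus tends to zero.

Chains are centered, so the $(\ze,\z)$ block vanishes in the limit. For the other two blocks, integrate over $q$ and use dominated convergence. Each is within $o(\sqrt n)$ of a multiple of $\I$, in root mean square Frobenius norm. Their normalized traces converge in $L^2$ to $\E F^2=v$ and $\E[F\psi]=0$, by Lemma \ref{Lse} and bounded moments. This identifies the multiples.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}(b).}
Choose a smooth run satisfying (\ref{approx}). We have
\[
\|\w\w^\top-\w^j\w^{j\top}\|_*\le\|\w-\w^j\|\,(\|\w\|+\|\w^j\|).
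\]
For large $n$, the mean of the right side on $\mathcal E$ is at most $C\nu n$. Here $C$ does not depend on $\nu$, because $\E\|\w^j\|^2/n\to\kappa+\delta\sigma^2+v$. Apply Lemma \ref{Lw} and $\|\cdot\|_*\le\sqrt{2n+m}\,\|\cdot\|_F$, and let $\nu\to0$. This gives the first limit.

For a block, use one run per signal. The mean squared Frobenius distance between the average of $\w^j\w^{j\top}$ and its conditional mean is at most $\E\|\w^j\|^4/T=O(n^2/T)=o(n)$. So the same argument applies.

For the second limit we use Bessel's inequality. If the entries of $\mathbf a$ are orthogonal in $L^2$, with second moments at most $s^2$, then $\|\E[\mathbf a\mathbf c^\top]\|_F^2\le s^2\E\|\mathbf c\|^2$ for any random vector $\mathbf c$. Write
\[
\Ec[\x_0\ze^\top]=\Ec[\x\ze^{j\top}]+\Ec[(\x_0-\x)\ze^{j\top}]+\Ec[\x_0(\ze-\ze^j)^\top].
\]
Lemma \ref{Lw} handles the first term. The entries of $\x_0-\x$ are iid and centered, with variance at most $\nu^2$. So on $\mathcal E$ each of the other two terms has mean squared Frobenius norm at most $C\nu^2n$. The argument for $\z$ is the same, without the middle term.\hfill$\square$

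\subsection{Proof of Theorem \ref{T2}}

We prove three statements by induction on $k$. The matrix $\bar\A^{(k)}$ is a function of $(\Hm,\A)$ and forms an admissible pair with $\Hm$. The norm $\|\A^{(k)}\|$ is bounded w.h.p. Finally, $\|\A^{(k)}-\bar\A^{(k)}\|_F^2=o_P(n)$. All three are clear for $k=0$. Assume them for $k$, and write $\A'$, $\bar\A$, $\hat\X$ for $\A^{(k)}$, $\bar\A^{(k)}$, $\hat\X^{(k)}$. The signal and noise entries are independent and sub-Gaussian, so $\|\Y\|\le C\sqrt T$ w.h.p.

Let $\bar\X$ collect the solutions of (\ref{lasso}) with the matrix $\bar\A$. Since $\bar\A$ is independent of the block, Corollary \ref{C1} applies to $\bar\X$. Put $\De=\A'^\top\A'-\bar\A^\top\bar\A$. Strong convexity gives
\[
\mu\|\hat\X-\bar\X\|_F\le\|(\A'-\bar\A)^\top\Y\|_F+\|\De\bar\X\|_F .
\]
The first term is $o_P(\sqrt{nT})$. So is the second, because
\[
\tfrac1T\|\De\bar\X\|_F^2\le\|\De\|_F^2\|\Cm_{xx}\|+\|\De\|^2\big\|\tfrac1T\bar\X\bar\X^\top-\Cm_{xx}\big\|_*=o_P(n).
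\]
This is the only use of $\mu>0$. It is not needed for $k=0$, where $\hat\X=\bar\X$. The MSE limit now follows from Theorem \ref{T1}(a) and (\ref{ui}). Moreover, $\hat\Cm_{xx}=\hat\X\hat\X^\top/T$ and $\hat\Cm_{yx}=\Y\hat\X^\top/T$ are within $o_P(n)$ of $\Cm_{xx}$ and $\Cm_{yx}$ in nuclear norm.

The minimizer in (\ref{am}) is $\B=(\hat\Cm_{yx}+\rho\A')(\hat\Cm_{xx}+\rho\I)^{-1}$. It satisfies $\|\B\|\le\|\Y\|/(2\sqrt{\rho T})+\|\A'\|$ and
\[
(\B-\bar\B)(\hat\Cm_{xx}+\rho\I)=\hat\Cm_{yx}-\Cm_{yx}+\rho(\A'-\bar\A)-\bar\B(\hat\Cm_{xx}-\Cm_{xx}).
\]
Hence $\|\B-\bar\B\|_F^2\le\|\B-\bar\B\|\,\|\B-\bar\B\|_*=o_P(n)$.

The matrix $\bar\B$ is bounded, and it is multiplied on the right by $\Om$ when $\Hm$ and $\bar\A$ are. Its mixed traces converge by polynomial approximation. Optimality gives $\y^\top\bar\A\bar\x\ge0$ for each column $\bar\x$ of $\bar\X$. Therefore
\[
\av{\bar\A^\top\bar\B(\Cm_{xx}+\rho\I)}=\av{\bar\A^\top\Cm_{yx}}+\rho\av{\bar\A^\top\bar\A}>0,
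\]
so $\av{\bar\B^\top\bar\B}>0$ and $(\Hm,\bar\A^{(k+1)})$ is admissible.

By rotational invariance and concentration on the sphere, the column norms of $\bar\B$ converge uniformly to $\av{\bar\B^\top\bar\B}^{1/2}$. Thus $\|\Pi(\bar\B)-\bar\A^{(k+1)}\|_F^2=o_P(n)$. The map $\Pi$ is $1$-Lipschitz for the Frobenius norm and does not increase the operator norm. This completes the induction.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

All expectations are restricted to $\mathcal E$. Since $\tilde\x=b\x_0+\ze$, Theorem \ref{T1}(b) gives $\|\Ec[\y\tilde\x^\top]-\kappa b\Hm\|_F^2=o_P(n)$. It remains to analyze the average $\bar\De$ of the conditionally iid centered matrices $\De_t=\y_t\tilde\x_t^\top-\Ec[\y\tilde\x^\top]$.

By Bessel's inequality, the subtracted mean has Frobenius norm $O(\sqrt n)$. The convergence of the empirical law of $\hat\uv$, together with (\ref{ui}), gives
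\[
\|\De_t\|_F^2/n^2\to(\kappa\av{\Hm^\top\Hm}+\delta\sigma^2)(\kappa b^2+v)\qquad\text{in }L^1 .
\]
The variables $\tr(\De_s^\top\De_t)$, $s<t$, are centered and uncorrelated. Centering does not increase their second moment, which is therefore at most
\[
\E\big[(\y_1^\top\y_2)^2(\tilde\x_1^\top\tilde\x_2)^2\big]\le\big(\E(\y_1^\top\y_2)^4\big)^{1/2}\big(\E\|\tilde\x_1\|^8\big)^{1/2}=O(n^3).
\]
Their total contribution to $\|\bar\De\|_F^2/n$ has variance $O(n/T^2)\to0$. Hence
\[
\|\bar\De\|_F^2/n\toP\ell^{-1}(\kappa\av{\Hm^\top\Hm}+\delta\sigma^2)(\kappa b^2+v).
\]
Dividing by $\kappa^2b^2\av{\Hm^\top\Hm}$ gives (\ref{onepass}). Next, $\frac1n\tr(\Hm^\top\bar\De)$ has variance $O(1/T)$. The error is thus asymptotically orthogonal to $\Hm$, which gives the limit of the angle.

Finally, replacing $\omega$ by $\hat\omega$ changes $\hat\Hm$ by at most $C|\hat\omega^{-1}-\omega^{-1}|\,\|\Y\|\sqrt{n/T}$ in Frobenius norm, because $\|\hat\s\|_\infty\le1$. This is $o_P(\sqrt n)$.\hfill$\square$

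\section{Conclusion}

For a fixed pair of true and assumed matrices, the LASSO has the second moments of an explicit ridge estimator. This gives the exact iterates of decision-directed refitting at linear sparsity, exhibits the bias of that scheme, and yields a one-pass estimate of the true matrix with no asymptotic bias. We have not proved convergence of the second moments in operator norm, or Theorem \ref{T2} beyond the first refit when $\mu=0$. The behavior of recursion (\ref{ideal}) as the number of rounds grows is also open.

\end{document}
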